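# Hamiltonian Value Flows of Every Order: Sharp Rates and Step Sizes in Continuous-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controlling an unknown diffusion observes transitions only over finite holding times $u$. The Picard–Hamiltonian iteration of Nguyen (2026) learns from such transitions by alternating an advantage-rate estimate $q$ with a value update of step size $\tau$. Its stated errors are $O(\tau^{1/2})$ for the ideal iteration and, with Richardson extrapolation, $O(\tau+u^2)$ for $V$ and $O(\tau/u+u)$ for $q$. These bounds tacitly require uniform control of the derivatives of all iterates.

We remove this requirement and the bias in $\tau$, and we treat extrapolation of every order $p$. For positive temperature and uniformly elliptic $C^s$ data with controlled diffusion, the model-free iteration converges geometrically. Its final $q$-error is $O(u^{\min(p,s/2)})$. Its final value error has exponent $\min(p,s,1+s/2)$, up to an arbitrarily small loss. Neither exponent can be increased. We also find the exact stability threshold, which is $\tau=2u/3$ for the original Richardson scheme.

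## 1. Introduction

In robotics and finance, the state keeps moving between decisions. Continuous-time reinforcement learning (RL) models this with a controlled diffusion (Wang et al., 2020) and ranks actions by the advantage rate $q$ (Jia and Zhou, 2023). The generator is unknown, so $q$ must be estimated by holding an action for a short time $u$.

Nguyen (2026) proposes to estimate $q$ from the current value function and then move the value function by $\tau$ times the soft maximum of $q$. The analysis there compares each update with the dynamic-programming semigroup. The constant in that comparison depends on derivatives of the current iterate, which are not controlled. This matters: we show that the ideal iteration can diverge for every $\tau>0$, even with analytic data. Moreover, the stated $q$-bound does not vanish when $\tau$ is proportional to $u$.

We analyze the model-free iteration directly, with assumptions only on the data and the initial function. The resulting errors as $k\to\infty$ compare as follows, where $\epsilon>0$ is arbitrary.

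| Data | Result | Value error | $q$-error |
|---|---|---|---|
| Lipschitz | Nguyen, Thm. 4.1 (ideal, as stated) | $\tau^{1/2}$ | none |
| Lipschitz | This paper, $p=1$, $u=\tau$ | $\tau^{1-\epsilon}$ | $\tau^{1/2-\epsilon}$ |
| $C^2$, smooth iterates | Nguyen, Thm. 4.2 ($p=2$, as stated) | $\tau+u^2$ | $\tau/u+u$ |
| $C^s$, $s>2$ | This paper, same iteration | $u^2$ | $u^{\min(2,s/2)}$ |
| $C^s$, $s>2p$ | This paper, any $p$ | $u^p$ | $u^p$ |

The closest other results are the $u|\log u|$ bound of Pham et al. (2026) for the first-order scheme with uncontrolled diffusion, and the high-order bounds of Mou and Zhu (2024) for a fixed policy.

**Contribution.** We prove three things.

(1) Hamiltonian flows of every order converge, in any dimension, with any positive discount and with controlled diffusion. For smooth data, the number of iterations needed for $q$-accuracy $\varepsilon$ falls from order $\varepsilon^{-2}\log(1/\varepsilon)$ to order $\varepsilon^{-1/p}\log(1/\varepsilon)$.

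(2) The step-size threshold and both error exponents are sharp.

(3) Small regression errors do not accumulate. A variant with widely separated holding times also covers zero temperature when the optimal value is smooth.

**Organization.** Section 2 fixes the model, Section 3 defines the iteration, and Section 4 states the results. Appendix A discusses related work, Appendix B collects background, and Appendices C–F contain the full proofs.

## 2. Preliminaries

### 2.1 Stochastic control formulation

The state follows $dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t$ in $\mathbb R^d$. The action space $\mathcal A$ is a compact metric space with a finite nonzero measure $da$. The reward is $r$, the discount is $\beta>0$, and the temperature is $\alpha>0$ unless stated otherwise. Put $\Sigma=\frac12\sigma\sigma^\top$ and

$$G^a=\Sigma(\cdot,a):\nabla^2+b(\cdot,a)\cdot\nabla-\beta,\qquad S^a_tf(x)=e^{-\beta t}\,\mathbb E^a_x[f(X_t)],$$

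where $\mathbb E^a_x$ refers to the constant action $a$.

We write $\mathcal C^\ell$ for the Hölder–Zygmund space on $\mathbb R^d$, with norm $\|\cdot\|_\ell$. For noninteger $\ell>0$ it is the usual space of bounded Hölder functions. Norms of functions of $(x,a)$ include a supremum over $a$.

**Assumption 1.** The data are measurable, $\Sigma$ is uniformly positive definite, and $\|\Sigma\|_s+\|b\|_s+\|r\|_s<\infty$ for a noninteger $s>0$.

When the drift is bounded, the hypotheses of Nguyen's Theorem 4.1 imply Assumption 1 for every $s<1$.

### 2.2 Hamiltonians and the $q$-function

Define

$$q_V(\cdot,a)=r(\cdot,a)+G^aV,\qquad \mathcal Q(q)=\alpha\log\int_{\mathcal A}e^{q(\cdot,a)/\alpha}\,da,\qquad H(V)=\mathcal Q(q_V).$$

The optimal value $V^\star$ is the unique bounded solution of $H(V^\star)=0$ (see Tang et al., 2022). Let $\pi_q\propto e^{q/\alpha}$ be the Boltzmann density, and put $q^\star=q_{V^\star}$ and $\pi^\star=\pi_{q^\star}$. Differentiating along a segment gives

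$$\mathcal Q(q)-\mathcal Q(q')=\int\bar\pi\,(q-q')\,da,\qquad \bar\pi=\int_0^1\pi_{tq+(1-t)q'}\,dt. \tag{1}$$

The second derivative along the segment is a variance divided by $\alpha$, so

$$0\le\mathcal Q(q)-\mathcal Q(q')-\int\pi_{q'}(q-q')\,da\le\frac{\|q-q'\|_\infty^2}{2\alpha}. \tag{2}$$

## 3. Formulation

### 3.1 Hamiltonian flow of order $p$

Fix any nodes $0<\theta_1<\dots<\theta_p=1$. Put $u_i=\theta_iu$ and $w_i=\prod_{n\ne i}\theta_n/(\theta_n-\theta_i)$. These weights extrapolate to zero: $\sum_iw_i=1$ and $\sum_iw_i\theta_i^m=0$ for $1\le m<p$. Define

$$G^a_u=\sum_{i=1}^pw_i\frac{S^a_{u_i}-I}{u_i},\qquad q^u_V(\cdot,a)=r(\cdot,a)+G^a_uV,\qquad H_u(V)=\mathcal Q(q^u_V).$$

We study the iteration

$$q_k=q^u_{V_k},\qquad V_{k+1}=V_k+\tau\,\mathcal Q(q_k). \tag{3}$$

It uses $p$ observations within one holding interval and no derivatives of $V_k$. The case $p=1$ is Nguyen's finite-horizon iteration. The nodes $(\frac12,1)$ give Nguyen's Richardson iteration.

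### 3.2 The stability challenge

For $p\ge2$ some weights are negative, so the update is not monotone and the Bellman contraction argument does not apply. In its place we use the function

$$\psi(z)=\sum_iw_i\frac{1-e^{-\theta_iz}}{\theta_i},\qquad\text{and put}\qquad\Lambda=\sum_i\frac1{\theta_i}.$$

If $G^af=-zf$ with $z\ge0$, then $G^a_uf=-u^{-1}\psi(uz)f$.

**Lemma 3.1 (Extrapolation preserves dissipation).** For $z\ge0$ we have $e^{-\theta_1z}\le\psi'(z)\le1$. Moreover, $\psi(\infty)=\Lambda$, and $\psi(z)=z-c_pz^{p+1}+O(z^{p+2})$ near zero, with $c_p>0$.

*Proof.* Newton's interpolation formula reads

$$\sum_iw_ig(\theta_i)=\sum_{n=1}^pg[\theta_1,\dots,\theta_n]\prod_{i<n}(-\theta_i).$$

For $g(\theta)=e^{-\theta z}$ the left side is $\psi'(z)$. A divided difference of order $m$ of this $g$ has sign $(-1)^m$. Hence every term on the right is nonnegative, and the first is $e^{-\theta_1z}$.

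The interpolation remainder gives $1-\psi'(z)=z^pe^{-\theta z}\prod_i\theta_i/p!$ for some $\theta\in[0,1]$. This proves the upper bound and the expansion. Finally, for $g(\theta)=1/\theta$ the $n$-th term is $1/\theta_n$, so $\psi(\infty)=\Lambda$. ∎

### 3.3 A single critic

Nguyen's parametrization $Q_k=V_k+q_k$ extends to every $p$. With $W_k=\mathcal Q(Q_k)$ we have $V_{k+1}=(1-\tau)V_k+\tau W_k$. Since $Q_k=r+(I+G^a_u)V_k$, iteration (3) becomes

$$Q_{k+1}=(1-\tau)Q_k+\tau\,(r+W_k+G^a_uW_k).$$

## 4. Theoretical analysis

We begin with the main result, then show that it is sharp, and then draw consequences for the algorithm.

**Theorem 1 (Value and $q$-function convergence).** Let Assumption 1 hold, and let $V_0\in\mathcal C^{2+\epsilon_0}$ for some $\epsilon_0>0$, for example $V_0=0$. Fix $\kappa\in(0,2)$ and exponents

$$\nu=\min(p,s/2),\qquad 0<\mu\le p,\qquad\mu<\min(s,1+s/2).$$

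There are $u_0,C>0$ such that, for all $u\le u_0$, $0<\tau\le\kappa u/\Lambda$ and $k\ge0$,

$$\|V_k-V^\star\|_\infty\le Ce^{-\beta\tau k}+Cu^\mu,\qquad\|q_k-q^\star\|_\infty\le Ce^{-\beta\tau k}+Cu^\nu. \tag{4}$$

The iterates converge uniformly to a zero $V_\infty$ of $H_u$ that does not depend on $\tau$. The constants are independent of $u$, $\tau$ and $k$.

*Proof sketch.* By (1), the difference of two trajectories solves a linear recursion driven by policies. Using Lemma 3.1, we prove a Schauder estimate for this recursion in a norm that measures $2+\gamma$ derivatives above the length scale $\sqrt u$ and $\gamma$ derivatives below it. This norm controls $q$ without a factor $1/u$.

The estimate needs Hölder policies. We obtain them by showing inductively that the iterates stay close to the continuous flow $\partial_tv=H(v)$. An estimate in a negative norm then gives the exponents. See Appendices C and D.

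**Theorem 2 (Sharpness).** Take $d=1$ and $V_0=0$, and fix any $\alpha,\beta>0$ and any nodes.

(a) There is a problem with constant dynamics and an analytic periodic reward for which (3) gives $\|V_k\|_\infty\to\infty$ whenever $\tau>2u/\Lambda$. On the same problem, the ideal iteration $V_{k+1}=V_k+\tau H(V_k)$ gives $\|V_k\|_\infty\to\infty$ for every $\tau>0$.

(b) For every noninteger $s>0$, each of the following bounds holds, for all small $u$, on some problem satisfying Assumption 1:

$$\|q^u_{V_\infty}-q^\star\|_\infty\ge cu^{\min(p,s/2)},\qquad\|V_\infty-V^\star\|_\infty\ge cu^{\min(p,s,1+s/2)}.$$

*Proof sketch.* We compute Fourier coefficients in examples with one or two actions. See Appendix E.

The threshold is therefore $2u$ for $p=1$ and $2u/3$ for the Richardson scheme. Part (a) also shows that Nguyen's Theorem 4.1 cannot hold as stated with constants independent of $k$. The positive holding time is what stabilizes the iteration.

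**Corollary 3 (Algorithm convergence).** In the setting of Theorem 1:

(a) With $u\asymp\varepsilon^{1/\nu}$ and $\tau=\kappa u/\Lambda$, we have $\|Q_k-V^\star-q^\star\|_\infty\le\varepsilon$ after $O(\varepsilon^{-1/\nu}\log(1/\varepsilon))$ iterations.

(b) The continuous-time regularized value $J_k$ of the policy $\pi_{q_k}$ satisfies
$$0\le V^\star-J_k\le Ce^{-2\beta\tau k}+Cu^{\min(2p,s)}.$$

(c) Fix $\gamma_1>0$, and run (3) with $q_k=q^u_{V_k}+\xi_k$, where $\sup_k\|\xi_k\|_{\gamma_1}\le\varepsilon$. If $u$ and $\varepsilon$ are below fixed positive constants, then (4) holds with $C\varepsilon$ added to each right side.

The constants above depend on $\alpha$ and $V_0$. At the price of a smaller step size, high order is also available at zero temperature, where $\mathcal Q(q)=\sup_aq$, and from rough initial functions.

**Proposition 4 (Separated holding times).** Let $\alpha\ge0$ and $p\ge2$, and let Assumption 1 hold with $s>2p$. If $\alpha=0$, assume also that $V^\star\in\mathcal C^{s+2}$. Use the holding times $u_1=\eta u^2$ and $u_i=(i-1)u/(p-1)$ for $i\ge2$, where $\eta=\eta(p,\beta)>0$ is small. For small $u$, $\tau\le u_1/2$ and every bounded continuous $V_0$,

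$$\|V_k-V^\star\|_\infty\le e^{-\beta\tau k/2}\|V_0-V^\star\|_\infty+Cu^{p+1},$$
$$\|q_k-q^\star\|_\infty\le Cu^{-2}\|V_k-V^\star\|_\infty+Cu^{p+1}.$$

## 5. Conclusion

At positive temperature, the model-free Hamiltonian flow converges at every extrapolation order with a step size proportional to the holding time. Its limiting error is determined by the order and the smoothness of the data, and it does not depend on $\tau$. We have not settled fixed-node extrapolation at zero temperature, the endpoint $\mu=\min(s,1+s/2)$, or sample complexity.

## Appendix A. Related works

**First-order discretization.** Pham et al. (2026) study the soft Bellman equation that corresponds to $p=1$. They bound value and policy-performance errors by $u|\log u|$ for uncontrolled diffusion, $C^{2,\gamma}$ dynamics and Lipschitz rewards. For merely Lipschitz rewards, their logarithm is finer than our loss $u^{-\epsilon}$, and they track the dependence on temperature. We allow controlled diffusion and rougher dynamics, bound the $q$-error, and reach every order. Mou (2026) uses ellipticity to obtain Hilbert-space guarantees for a proximal fitted $q$-learning method.

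**High-order continuous-time RL.** Multi-step generator estimates appear in Mou and Zhu (2024). For a fixed policy, they construct Bellman operators of every order. For their generator scheme they prove sup-norm bounds at orders one and two, and suspect failure from order seven onward. No such barrier arises for (3) in the elliptic setting.

Zhu et al. (2025) obtain high-order approximations for control by inserting moment estimates into the HJB equation. Yao et al. (2026) analyze a related policy iteration with uncontrolled covariance. These two methods use spatial derivatives of the critic, whereas (3) uses only its values.

**Numerical analysis.** Bokanowski et al. (2016) secure convergence of high-order HJB schemes by filtering them with a monotone scheme. We need no filter. Our proof adapts several classical ideas:

- convergence from stability of the linearization (Strang, 1964);
- frozen-coefficient stability of parabolic schemes (John, 1952; Widlund, 1965);
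- discrete regularity estimates (Hackbusch, 1983);
- improved accuracy in weaker norms, as in the Aubin–Nitsche argument.

## Appendix B. Preliminaries for theoretical analysis

Throughout, $u\le1/2$, and the constants $c,C$ do not depend on $u,\tau,k$ or $a$. In Appendices C and D we assume $\tau\le\kappa u/\Lambda$. Since $\Lambda\ge1$, this gives $\tau\le2u$.

### B.1 Function spaces

Let $\Delta_j$, $j\ge-1$, be the Littlewood–Paley blocks, with symbols $\varphi_j$. For real $\ell$, put $\|f\|_\ell=\sup_j2^{j\ell}\|\Delta_jf\|_\infty$. We use the following standard facts (see Bahouri et al., 2011, Chapter 2).

**(F1)** For $\ell>0$,
$$\|gf\|_\ell\le C(\|g\|_\infty\|f\|_\ell+\|g\|_\ell\|f\|_\infty),$$
and composition with smooth functions preserves bounded sets of $\mathcal C^\ell$. In particular, $\|\bar\pi\|_\ell$ in (1) is bounded in terms of $\|q\|_\ell$ and $\|q'\|_\ell$. The norms are log-convex in $\ell$. Any $C^n$ or $\mathcal C^{\ell'}$ norm of order below $\ell$ is at most $\eta\|f\|_\ell+C_\eta\|f\|_\infty$, for every $\eta>0$.

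**(F2)** Bony's paraproduct is $T_gf=\sum_ig_{<i}\Delta_if$, where $g_{<i}=\sum_{n\le i-2}\Delta_ng$. Its $i$-th term has frequencies $|\xi|\asymp2^i$. For $0<t<s$,
$$\|gf-T_gf\|_{s-t}+\|gf\|_{-t}\le C\|g\|_s\|f\|_{-t}.$$

**(F3)** Let $D_hf=f(\cdot+h)-f$. The Bernstein and Jackson inequalities are
$$\|D_h^n\Delta_jf\|_\infty\le C\min(1,2^j|h|)^n\|\Delta_jf\|_\infty,$$
$$\|\Delta_jf\|_\infty\le C\sup_{|h|\le2^{-j}}\|D_h^nf\|_\infty\qquad(j\ge0).$$
They imply $\|f\|_{\ell+\eta}\asymp\|f\|_\ell+\sup_h|h|^{-\eta}\|D_hf\|_\ell$ for $0<\eta<1$.

### B.2 Regularity

We use three classical results. Their constants depend only on the dimension, the exponents, ellipticity and the bounds on the coefficients.

**(R1) Schauder theory** (Krylov, 1996, Chapter 4). Let $\ell>0$ be noninteger and $\beta'>0$. A uniformly elliptic operator $\bar\Sigma:\nabla^2+\bar b\cdot\nabla-\beta'$ with $\mathcal C^\ell$ coefficients is an isomorphism from $\mathcal C^{2+\ell}$ to $\mathcal C^\ell$.

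**(R2) Smoothing** (Lunardi, 1995, Chapters 2–3, together with (R1)). For $0<\ell\le\ell'\le s+2$ and $0<t\le1$,
$$\|S^a_tf\|_{\ell'}\le Ct^{-(\ell'-\ell)/2}\|f\|_\ell.$$
The same bound holds for constant-coefficient heat semigroups.

**(R3) Evans–Krylov theory** (Krylov, 1987; Wang, 1992). The operator $H$ is convex and uniformly elliptic in $\nabla^2V$, Lipschitz in $(V,\nabla V,\nabla^2V)$, and has Hölder coefficients. Consequently, for bounded Hölder $g$ and bounded Hölder initial data, $\partial_tv=H(v)+g$ has a unique solution that is bounded on finite time strips. For some $\gamma_0>0$, its $C^{1+\gamma_0/2,\,2+\gamma_0}$ norm at distance at least one from the initial time is bounded in terms of $\sup|v|$, $g$ and the data.

**Lemma B.1 (Regularity of the flow and the optimum).** For some $\gamma_0\in(0,\min(1,s))$, the solution of $\partial_tv=H(v)$, $v(0)=V_0$, belongs to $C^{1+\gamma_0/2,\,2+\gamma_0}([0,\infty)\times\mathbb R^d)$, with finite global norm. Moreover, $V^\star\in\mathcal C^{s+2}$.

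*Proof.* **The flow.** Let $P_t$ be the heat semigroup. For $-1\le t\le0$ put
$$\phi(t)=V_0-\int_0^{-t}P_{t'}H(V_0)\,dt'.$$
By the Schauder estimate for the heat equation, $g=\partial_t\phi-H(\phi)$ is bounded and Hölder. It vanishes at $t=0$, so its extension by zero to $t>0$ is also Hölder.

Solve $\partial_tv=H(v)+g$ from $v(-1)=\phi(-1)$. Uniqueness gives $v=\phi$ on $[-1,0]$, and hence $v(0)=V_0$. Large constants are barriers because $\beta>0$, so $v$ is bounded for all time. Now apply (R3).

**The optimum.** Applying (R3) to the stationary solution gives $V^\star\in\mathcal C^{2+\gamma_0}$. Suppose $V^\star\in\mathcal C^{2+\ell}$ for a noninteger $\ell<s$. Choose $\eta\in(0,1)$ such that $\ell+\eta\le s$ is noninteger. Apply (1) to $q^\star$ and its translate by $h$:
$$\int\bar\pi\,G^aD_hV^\star\,da=-\int\bar\pi\,\big[D_h\Sigma:\nabla^2V^\star(\cdot+h)+D_hb\cdot\nabla V^\star(\cdot+h)+D_hr\big]\,da.$$
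Here $\|\bar\pi\|_\ell\le C$, and the right side is $O(|h|^\eta)$ in $\mathcal C^\ell$. By (R1) and (F3), $V^\star\in\mathcal C^{2+\ell+\eta}$. Finitely many such steps reach $s+2$. ∎

### B.3 Small-time expansion

Put $M^a=\sum_iw_iu_i^{-1}\int_0^{u_i}S^a_t\,dt$. Then $G^a_u=G^aM^a$ on Hölder functions, and $G^a_u=M^aG^a$ on $C^2_b$.

**Lemma B.2 (Consistency).** If $\ell>0$, $0<\vartheta\le p$ and $\ell+2\vartheta\le s+2$, then
$$\|(M^a-I)f\|_\ell\le Cu^\vartheta\|f\|_{\ell+2\vartheta}.$$

*Proof.* We drop the index $a$. First let $\vartheta\le1$. Put $\ell_0=\min(\ell,s)$ and $\ell_1=\ell+2\vartheta$, so that $\ell_0<\ell_1\le\ell_0+2$. By (R2),
$$\|(S_t-I)f\|_{\ell_0}\le C\int_0^t\|S_{t'}f\|_{\ell_0+2}\,dt'\le Ct^{(\ell_1-\ell_0)/2}\|f\|_{\ell_1}.$$
Interpolation with $\|(S_t-I)f\|_{\ell_1}\le C\|f\|_{\ell_1}$ gives $\|(S_t-I)f\|_\ell\le Ct^\vartheta\|f\|_{\ell_1}$.

In general, write $\vartheta=m+\vartheta'$ with an integer $0\le m<p$ and $\vartheta'\in(0,1]$. Apply the preceding bound to $G^mf\in\mathcal C^{\ell+2\vartheta'}$ and integrate $m$ times:
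$$\Big\|S_tf-\sum_{n\le m}\frac{t^n}{n!}G^nf\Big\|_\ell\le Ct^\vartheta\|f\|_{\ell+2\vartheta}.$$
In $Mf$, the weights cancel the terms with $1\le n\le m$. ∎

## Appendix C. Stability of the linearized flow

### C.1 A norm adapted to the holding time

Fix $\gamma\in(0,\gamma_0)$. Define
$$\lambda_j=\min(4^j,1/u),\qquad N(V)=\sup_j2^{j\gamma}\lambda_j\|\Delta_jV\|_\infty.$$
Split $V=V^\flat+V^\sharp$, where $V^\flat=\sum_{4^j\le1/u}\Delta_jV$. Directly from the definitions,

$$\begin{gathered}N(V)\le\min(\|V\|_{2+\gamma},\,u^{-1}\|V\|_\gamma),\qquad\|V^\flat\|_\infty\le C\|V\|_\infty\le C'N(V),\\ \|V^\flat\|_{2+\gamma}+u^{-1}\|V^\sharp\|_\gamma+u^{-1-\gamma/2}\|V^\sharp\|_\infty\le CN(V).\end{gathered} \tag{5}$$

For $\delta\in(0,1]$, let $\chi_y=\chi((\cdot-y)/\delta)$. Here $\chi$ is a fixed smooth cutoff equal to one on the unit ball and supported in the ball of radius two. Only constants written $C_\delta$ depend on $\delta$, and none depends on $y$.

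**Lemma C.1 (Basic bounds).** For $V\in\mathcal C^\gamma$,

$$\|G^a_uV\|_\gamma\le CN(V),\qquad\|G^a_uV-G^aV^\flat\|_\infty\le Cu^{\gamma/2}N(V), \tag{6}$$

$$N(\chi_yV)\le C_\delta N(V),\qquad N(V)\le C\sup_yN(\chi_yV)+C_\delta\|V\|_\infty. \tag{7}$$

The bounds (6) also hold with $(S^a_{2u}-I)/(2u)$ in place of $G^a_u$.

*Proof.* Write $G^a_uV=M^aG^aV^\flat+G^a_uV^\sharp$. The operator $M^a$ is bounded on $\mathcal C^\gamma$, and $G^a_u$ has norm at most $C/u$ on both $\mathcal C^\gamma$ and $L^\infty$. Also $\|(M^a-I)f\|_\infty\le Cu^{\gamma/2}\|f\|_\gamma$, because $\mathbb E^a_x|X_t-x|^2\le Ct$. Together with (5), these facts give (6). The same argument applies to the single holding time $2u$.

The first bound in (7) follows by applying (5) to $\chi_yV^\flat$ and $\chi_yV^\sharp$. For the second, let $|h|\le2^{-j}$. By (F3), for any $W$,
$$\|D_h^3W\|_\infty\le CN(W)\sum_i\min(1,8^{i-j})\,2^{-i\gamma}\lambda_i^{-1}\le CN(W)\,2^{-j\gamma}\lambda_j^{-1}.$$
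Here we used $\lambda_j/\lambda_i\le\max(1,4^{j-i})$ and $0<\gamma<1$.

If $3\cdot2^{-j}\le\delta$, then $D_h^3V(y)=D_h^3(\chi_yV)(y)$. Jackson's inequality therefore bounds the $j$-th term of $N(V)$ by $C\sup_yN(\chi_yV)$. Each remaining term is at most $C_\delta\|V\|_\infty$. ∎

### C.2 Freezing the coefficients

Let $\mathring G^a=\Sigma(y,a):\nabla^2$, with semigroup $\mathring S^a_t$. Define $\mathring G^a_u$ from this semigroup as in Section 3.1.

**Lemma C.2 (Freezing error).**
$$\|\chi_yG^a_uV-\mathring G^a_u(\chi_yV)\|_\gamma\le(C\delta^\gamma+C_\delta u^{\gamma/2})N(V)+C_\delta\|V\|_\infty.$$

*Proof.* Drop the index $a$, and put $Bf=\chi_yGf-\mathring G(\chi_yf)$. The second-order coefficient of $B$ is $\chi_y(\Sigma-\Sigma(y))$, whose sup norm is at most $C\delta^\gamma$. By (F1),
$$\|Bf\|_\ell\le C\delta^\gamma\|f\|_{2+\ell}+C_\delta\|f\|_\infty,\qquad\ell\in\{\gamma/2,\gamma\}.$$
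Duhamel's formula gives
$$R_tf:=\chi_yS_tf-\mathring S_t(\chi_yf)=\int_0^t\mathring S_{t-t'}BS_{t'}f\,dt'.$$
Using $\ell=\gamma$, (R2) and (5), we get
$$\|R_tV^\flat\|_\gamma\le t\,\big(C\delta^\gamma N(V)+C_\delta\|V\|_\infty\big).$$
Using $\ell=\gamma/2$, we get
$$\begin{aligned}\|R_tV^\sharp\|_\gamma&\le\|V^\sharp\|_\gamma\int_0^t(t-t')^{-\gamma/4}\big(C\delta^\gamma(t')^{-1+\gamma/4}+C_\delta\big)\,dt'\\&\le(C\delta^\gamma+C_\delta t^{1-\gamma/4})\,uN(V).\end{aligned}$$
The quantity to be bounded is $\sum_iw_iu_i^{-1}R_{u_i}V$, and $1-\gamma/4\ge\gamma/2$. ∎

Given policy densities $\pi_k$, define
$$\mathcal L_kV(x)=\int\pi_k(a|x)\,G^a_uV(x)\,da,\qquad\mathring{\mathcal L}_k=\int\pi_k(a|y)\,\mathring G^a_u\,da.$$

**Lemma C.3 (Decay at each frequency).** Let $\Pi$ be a product of $n$ operators of the form $I+\tau\mathring{\mathcal L}_k$. For $j\ge0$,
$$\|\Pi\Delta_jf\|_\infty\le Ce^{-cn\tau\lambda_j}\|\Delta_jf\|_\infty.$$

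*Proof.* Each factor has symbol $1-\tau m_k$, where
$$m_k(\xi)=u^{-1}\int\pi_k(a|y)\,\psi\big(u\,\xi^\top\Sigma(y,a)\xi\big)\,da.$$
On $|\xi|\asymp2^j$, Lemma 3.1 gives $c\tau\lambda_j\le\tau m_k\le\kappa<2$. Since $\tau\lambda_j\le2$, it follows that $|1-\tau m_k|\le e^{-c'\tau\lambda_j}$ there.

The formula for $\psi$ gives $|z^i\psi^{(i)}(z)|\le C_i\min(z,1)$. Hence the derivatives of $\xi\mapsto m_k(2^j\xi)$ of order at most $d+1$ are $O(\lambda_j)$ on $|\xi|\asymp1$. By the product rule, the corresponding derivatives of the rescaled symbol of $\Pi$ are at most
$$C(1+n\tau\lambda_j)^{d+1}e^{-c'(n-d-1)\tau\lambda_j}\le Ce^{-c'n\tau\lambda_j/2}.$$

Multiply this symbol by a fixed annular cutoff equal to one on the support of $\varphi_0$. Integrating by parts $d+1$ times bounds the $L^1$ norm of its inverse Fourier transform by the same quantity. Young's inequality finishes the proof. ∎

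### C.3 A discrete Schauder estimate

**Proposition C.4.** For each $R$ there are $u_0,C>0$ with the following property. Suppose $u\le u_0$, $e_0\in\mathcal C^\gamma$, and, for $k<n$, $\|\pi_k\|_\gamma\le R$ and

$$e_{k+1}=e_k+\tau(\mathcal L_ke_k+f_k). \tag{8}$$

Then, with $\beta_u=\beta-Cu^{\gamma/2}\ge\beta/2$,
$$N(e_n)\le Ce^{-\beta_u\tau n}N(e_0)+C\max_{k<n}\|f_k\|_\gamma.$$

*Proof.* For $\rho\in\{0,\beta\}$, put
$$E_n=\max_{k\le n}e^{\rho\tau k}N(e_k),\qquad Y_n=\max_{k\le n}e^{\rho\tau k}\|e_k\|_\infty,\qquad F_n=\max_{k<n}e^{\rho\tau k}\|f_k\|_\gamma.$$
We may assume $F_n<\infty$, in which case $E_n<\infty$.

**Step 1: Reduction to the sup norm.** The functions $z_k=\chi_ye_k$ satisfy $z_{k+1}=z_k+\tau(\mathring{\mathcal L}_kz_k+g_k)$, where
$$\begin{aligned}g_k=\chi_yf_k&+\int\chi_y\big(\pi_k(a|\cdot)-\pi_k(a|y)\big)G^a_ue_k\,da\\&+\int\pi_k(a|y)\big[\chi_yG^a_ue_k-\mathring G^a_u(\chi_ye_k)\big]\,da.\end{aligned}$$
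By (F1) and (6), the first integral has $\mathcal C^\gamma$ norm at most $C\delta^\gamma N(e_k)+C_\delta\sup_a\|G^a_ue_k\|_\infty$. By (5), (6) and interpolation,
$$\|G^a_ue_k\|_\infty\le(\eta+Cu^{\gamma/2})N(e_k)+C_\eta\|e_k\|_\infty.$$
Choose $\eta$ small in terms of $\delta$, and apply Lemma C.2 to the second integral. This gives
$$\|g_k\|_\gamma\le(C\delta^\gamma+C_\delta u^{\gamma/2})N(e_k)+C_\delta(\|e_k\|_\infty+\|f_k\|_\gamma).$$

Let $c$ be the constant of Lemma C.3. If $j\ge0$ and $c\lambda_j\ge2\beta$, unroll the recursion for $z_k$ and sum a geometric series:
$$e^{\rho\tau k}\lambda_j\|\Delta_jz_k\|_\infty\le C\lambda_j\|\Delta_jz_0\|_\infty+C\max_{i<k}e^{\rho\tau i}\|\Delta_jg_i\|_\infty.$$
For small $u$, all other $j$ satisfy $2^j\le C$, so they contribute at most $C\|e_k\|_\infty$ to $N(z_k)$. Now (7) yields
$$E_n\le(C\delta^\gamma+C_\delta u^{\gamma/2})E_n+C_\delta\big(N(e_0)+F_n+Y_n\big).$$
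Fix $\delta$ small and then $u_0$ small. We obtain

$$E_n\le C\big(N(e_0)+F_n+Y_n\big). \tag{9}$$

**Step 2: Comparison with a monotone update.** By Lemma C.1, replacing $G^a_u$ with $(S^a_{2u}-I)/(2u)$ changes $\mathcal L_ke_k$ by at most $Cu^{\gamma/2}N(e_k)$ in sup norm. After this replacement, $I+\tau\mathcal L_k$ is a positive operator because $\tau\le2u$. Its norm on $L^\infty$ is
$$1-\tau\frac{1-e^{-2\beta u}}{2u}\le e^{-\beta\tau}+\beta^2\tau u.$$
Therefore

$$\|e_{k+1}\|_\infty\le e^{-\beta\tau}\|e_k\|_\infty+\tau\|f_k\|_\infty+C\tau u^{\gamma/2}N(e_k). \tag{10}$$

**Step 3: Closing the estimate.** By linearity, it suffices to treat $f=0$ and $e_0=0$ separately.

If $f=0$, take $\rho=\beta$. By (9) and (10), the quantity $N(e_0)+Y_k$ grows by a factor at most $1+C\tau u^{\gamma/2}$ per step. Then (9) gives $E_n\le C\exp(C\tau nu^{\gamma/2})N(e_0)$.

If $e_0=0$, take $\rho=0$. Summing (10) gives $Y_n\le C(F_n+u^{\gamma/2}E_n)$. For small $u$, (9) then gives $E_n\le CF_n$. ∎

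## Appendix D. Proof of value and $q$-convergence (Theorem 1)

### D.1 Nonlinear stability

**Lemma D.1.** For each $K$ there are $u_0,\varepsilon_0,C>0$ with the following property. Let $u\le u_0$, $U_0=U_0'$, and
$$U_{k+1}=U_k+\tau\mathcal Q(q^u_{U_k}+\xi_k),\qquad U'_{k+1}=U'_k+\tau\mathcal Q(q^u_{U'_k}+\xi'_k).$$
Suppose that $N(U'_k)\le K$ and $\|\xi_k\|_\gamma,\|\xi'_k\|_\gamma\le\varepsilon\le\varepsilon_0$ for all $k$. Then $N(U_k-U'_k)\le C\varepsilon$ for all $k$.

*Proof.* Take $\varepsilon_0\le1$. By (1), $e_k=U_k-U'_k$ satisfies (8), with $f_k=\int\pi_k(\xi_k-\xi'_k)\,da$.

Suppose $N(e_k)\le1$ for $k<n$. By (6) and (F1), $\|\pi_k\|_\gamma\le R$ for $k<n$, where $R$ depends on $K$ but not on $n$. Proposition C.4 gives $N(e_n)\le C\varepsilon$, with $C$ independent of $n$. Choosing $\varepsilon_0\le1/C$ closes the induction. ∎

### D.2 An estimate in negative norms

Put
$$\mathcal L^\star=\int\pi^\star G^a\,da=\bar\Sigma:\nabla^2+\bar b\cdot\nabla-\beta.$$
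By Lemma B.1, $\pi^\star$, $\bar\Sigma$ and $\bar b$ belong to $\mathcal C^s$. The next estimate is of a standard type. We include a proof for this range of exponents.

**Lemma D.2.** If $\max(2-s,\gamma)<\ell<2$ and $z\in\mathcal C^{2+\gamma}$, then $\|z\|_\ell\le C\|\mathcal L^\star z\|_{\ell-2}$.

*Proof.* Let $F=\mathcal L^\star z$. For $\lambda\ge1$, use (R1) to solve $(\mathcal L^\star-\lambda)w=F$ in $\mathcal C^{2+\gamma}$. Choose $\ell'$ with $\max(2-s,\ell-\gamma)<\ell'<\ell$. By (F2), the function $F'=T_{\bar\Sigma}:\nabla^2w-\lambda w$ satisfies
$$\|F'\|_{\ell-2}\le\|F\|_{\ell-2}+C\|w\|_{\ell'},$$
with $C$ independent of $\lambda$. For each $y$,
$$(\bar\Sigma(y):\nabla^2-\lambda)w=F'+\sum_i\big(\bar\Sigma(y)-\bar\Sigma_{<i}\big):\nabla^2\Delta_iw.$$

Convolve with the kernel whose Fourier transform is $-\varphi_j(\xi)/(\lambda+\xi^\top\bar\Sigma(y)\xi)$, and evaluate at $y$. The left side becomes $\Delta_jw(y)$. The kernel is bounded in modulus by
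$$C(\lambda+4^j)^{-1}2^{jd}(1+2^j|x|)^{-d-2}.$$
Only terms with $|i-j|\le C$ contribute, and $|\bar\Sigma(y)-\bar\Sigma_{<i}(x)|\le C(|x-y|^\gamma+2^{-i\gamma})$. Hence
$$J:=\sup_j(\lambda+4^j)2^{j(\ell-2)}\|\Delta_jw\|_\infty\le C\big(\|F\|_{\ell-2}+\|w\|_{\ell'}\big).$$

We have $\|w\|_\ell\le J<\infty$. The weighted arithmetic–geometric mean inequality gives $\|w\|_{\ell'}\le\lambda^{-(\ell-\ell')/2}J$. For a fixed large $\lambda$, it follows that $\|w\|_\ell\le C\|F\|_{\ell-2}$.

Finally, $\mathcal L^\star(z-w)=-\lambda w$. By (R1), $\|z-w\|_{2+\gamma}\le C\|w\|_\gamma\le C\|w\|_\ell$. ∎

### D.3 Proof of Theorem 1

We first choose the exponents.

- If $s>2p$, take $\gamma<\min(\gamma_0,s-2p)$.
- If $s<2p$, increase $\mu$ if necessary so that $\mu>s/2$, and put $\ell=2+s-2\mu$. The conditions on $\mu$ give $\max(2-s,0)<\ell<2$. Take $\gamma<\min(\gamma_0,\ell,s-\mu)$.

**Step 1: The iterates stay bounded in $N$.** Let $v$ be the flow of Lemma B.1, and put $v_k=v(k\tau)$. Then $N(v_k)\le C$, and $v_{k+1}=v_k+\tau\mathcal Q(q^u_{v_k}+\xi'_k)$ with the action-independent error
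$$\xi'_k=\frac1\tau\int_{k\tau}^{(k+1)\tau}\big(\partial_tv(t)-\partial_tv(k\tau)\big)\,dt+H(v_k)-H_u(v_k).$$
By interpolation, the first term is $O(\tau^{(\gamma_0-\gamma)/2})$ in $\mathcal C^\gamma$. Since $q^u_{v_k}-q_{v_k}=(M^a-I)G^av_k$, Lemma B.2 and (1) bound the rest by $Cu^{(\gamma_0-\gamma)/2}$. For small $u$, Lemma D.1 applies and gives

$$\sup_kN(V_k)\le C. \tag{11}$$

**Step 2: Geometric convergence.** By (1), (6) and (11), the increments $V_{k+1}-V_k$ solve (8) with $f=0$ and with policies bounded in $\mathcal C^\gamma$. Proposition C.4 shows that they are summable in $N$. Thus $V_k\to V_\infty$, where $N(V_\infty)\le C$ and $H_u(V_\infty)=0$.

The same proposition, applied to $V_k-V_\infty$, gives

$$N(V_k-V_\infty)\le Ce^{-\beta_u\tau k}\le Ce^{-\beta\tau k}+Cu^p. \tag{12}$$

For the last inequality, distinguish two cases. If $\tau k\le u^{-\gamma/2}$, then $e^{-\beta_u\tau k}\le Ce^{-\beta\tau k}$. Otherwise $e^{-\beta_u\tau k}\le\exp(-\beta u^{-\gamma/2}/2)\le Cu^p$.

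The difference of the limits for two step sizes is a stationary solution of (8) with $f=0$, so it vanishes. By (5), (6) and (12), it remains to bound
$$e=V_\infty-V^\star\qquad\text{and}\qquad\zeta=q^u_{V_\infty}-q^\star.$$

**Step 3: A first bound on the bias.** Put $\vartheta=\min(p,(s-\gamma)/2)$. Lemmas B.1 and B.2 give $\|q^u_{V^\star}-q^\star\|_\gamma\le Cu^\vartheta$. Hence $\|H_u(V^\star)\|_\gamma\le Cu^\vartheta$ by (1).

The function $e$ is a stationary solution of (8) with $f_k=H_u(V^\star)$. Let $n\to\infty$ in Proposition C.4 and use (6):

$$N(e)+\|\zeta\|_\gamma\le Cu^\vartheta. \tag{13}$$

This proves the theorem when $s>2p$. From now on $s<2p$, so $\vartheta=(s-\gamma)/2$.

**Step 4: The value error.** Since $G^a_u=G^aM^a$, we can write

$$\zeta(\cdot,a)=G^a(e^\flat+g^a),\qquad g^a=(M^a-I)V^\star+(M^a-I)e^\flat+M^ae^\sharp. \tag{14}$$

Each term of $g^a$ belongs to $\mathcal C^{2+\gamma/2}$ by (R2), so this identity holds classically.

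Lemma B.2 gives $\|(M^a-I)V^\star\|_\ell\le Cu^\mu$. Lemma B.2, (R2), (5) and (13) give
$$\|(M^a-I)e^\flat\|_\ell+\|M^ae^\sharp\|_\ell\le Cu^{(2+\gamma-\ell)/2}N(e)\le Cu^\mu.$$
Hence $\|g^a\|_\ell\le Cu^\mu$.

Both $\mathcal Q(q^\star+\zeta)$ and $\mathcal Q(q^\star)$ vanish. By (2) and (13),
$$\Big\|\int\pi^\star\zeta\,da\Big\|_\infty\le Cu^{s-\gamma}\le Cu^\mu.$$
Averaging (14) under $\pi^\star$ gives
$$\mathcal L^\star e^\flat=\int\pi^\star\zeta\,da-\int\pi^\star G^ag^a\,da.$$
Because $0<2-\ell<s$, (F2) bounds the right side by $Cu^\mu$ in $\mathcal C^{\ell-2}$. Lemma D.2 yields $\|e^\flat\|_\ell\le Cu^\mu$. Also $\|e^\sharp\|_\infty\le Cu^{1+s/2}$, by (5) and (13). Therefore $\|e\|_\infty\le Cu^\mu$.

**Step 5: The $q$-error.** By (14), Step 4 and (F2), $\|\zeta\|_{\ell-2}\le Cu^\mu$. Use this bound at low frequencies and (13) at high frequencies. Since $2-\ell=2\mu-s>0$,
$$\|\zeta\|_\infty\le Cu^\mu\sum_{4^j\le1/u}2^{j(2\mu-s)}+Cu^{(s-\gamma)/2}\sum_{4^j>1/u}2^{-j\gamma}\le Cu^{s/2}.$$
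This completes the proof. ∎

### D.4 Proof of Corollary 3

Part (a) follows from (4) with $\mu=\nu$.

For (b), put $\pi=\pi_{q_k}$. This policy is Hölder in $x$, so $J_k$ is the bounded classical solution of $\int\pi\,(q_{J_k}-\alpha\log\pi)\,da=0$. Since $q^\star=\alpha\log\pi^\star$, we obtain the usual performance-difference identity
$$\int\pi\,G^a(V^\star-J_k)\,da=-\alpha\,\mathrm{KL}(\pi\,\|\,\pi^\star).$$
The quantity $\alpha\,\mathrm{KL}(\pi\|\pi^\star)$ is the middle expression in (2) with $(q,q')=(q^\star,q_k)$. The maximum principle therefore gives
$$0\le V^\star-J_k\le\frac{\|q_k-q^\star\|_\infty^2}{2\alpha\beta}.$$
Now apply (4).

For (c), take $\gamma\le\gamma_1$. Apply Lemma D.1 with the exact iterates as $U'_k$, which is allowed by (11). Then use (5) and (6). ∎

## Appendix E. Proof of sharpness (Theorem 2)

In all examples $b=0$, the measure $da$ has total mass one, and the data and iterates are $2\pi$-periodic. Write $[f]_n$ for the coefficient of $\cos nx$, so that $|[f]_n|\le2\|f\|_\infty$.

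**Divergence.** Take one action, $\Sigma=1$ and $r=\sum_{n\ge1}e^{-n}\cos nx$. Both iterations are affine, and
$$[V_k]_n=e^{-n}\,\frac{1-(1-\tau m_n)^k}{m_n}.$$
For the ideal iteration, $m_n=\beta+n^2\to\infty$. For (3), $m_n=u^{-1}\psi(u(\beta+n^2))\to\Lambda/u$. Under the conditions of (a), some $n$ has $\tau m_n>2$. For that $n$, $|[V_k]_n|\to\infty$.

**The $q$-error.** Let
$$\phi=\sum_{i\ge0}2^{-i(s+2)}\cos(2^ix)\in\mathcal C^{s+2}.$$
Take actions $a\in\{1,2\}$ of equal mass, with $\Sigma=a$ and $r=-G^a\phi$. Then $V^\star=\phi$ and $q^\star=0$.

Put $q=q^u_{V_\infty}$, $z_a=u(\beta+an^2)$ and $\omega(z)=z/\psi(z)$. Then

$$\frac{u}{\psi(z_a)}[q(\cdot,a)]_n=\omega(z_a)[\phi]_n-[V_\infty]_n. \tag{15}$$

Subtracting the two equations gives
$$\max_a\big|[q(\cdot,a)]_n\big|\ge\frac{\psi(z_1)}{2u}\,|\omega(z_2)-\omega(z_1)|\,[\phi]_n.$$
We use two choices of $n$.

- For $n=1$, Lemma 3.1 gives $\omega(z)=1+c_pz^p+O(z^{p+1})$. The right side is at least $cu^p$.
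- Take $n=2^i$ with $K\le un^2<4K$, where $K$ is a large constant. Since $\omega(z)\sim z/\Lambda$ at infinity, the right side is at least $cu^{-1}n^{-s-2}\ge c'u^{s/2}$.

This proves the lower bound for $q$.

**The value error.** In the same example, $\int e^{q/\alpha}\,da=1$. The function $q$ is uniformly bounded by Theorem 1, so $e^{q/\alpha}\ge1+q/\alpha+cq^2$. Let $\langle\cdot\rangle$ denote the average over actions and one period. Bessel's inequality and the second choice of $n$ give
$$-\langle q\rangle\ge c\langle q^2\rangle\ge c'u^s.$$
Since $\langle r\rangle=0$, we also have $-\langle q\rangle=u^{-1}\psi(\beta u)\langle V_\infty\rangle$. As $0<\psi(\beta u)\le\beta u$ and $\langle\phi\rangle=0$, it follows that $\|V_\infty-\phi\|_\infty\ge cu^s$.

Finally, keep only the action $a=1$, with mass one. Then $q=0$, and (15) gives
$$[V_\infty-\phi]_n=(\omega(z_1)-1)[\phi]_n.$$
The two choices of $n$ give the lower bounds $cu^p$ and $cu^{1+s/2}$. One of the two examples therefore attains the exponent $\min(p,s,1+s/2)$. ∎

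## Appendix F. Separated holding times (Proposition 4)

Put $c_i=w_i/u_i$. For small $u$, the formula for the weights gives $0<c_1\le C/u_1$ and $|c_i|\le C_p\eta$ for $i\ge2$. Lemma 3.1 holds for arbitrary nodes. For small $u$ it gives
$$\sum_ic_i=\sum_i\frac1{u_i}\le\frac2{u_1},\qquad\sum_ic_i(1-e^{-\beta u_i})\ge\frac{1-e^{-\beta u_1}}{u_1}\ge\frac{3\beta}4.$$

The update can be written as
$$V\mapsto\Big(1-\tau\sum_ic_i\Big)V+\tau\,\mathcal Q\Big(r+\sum_ic_iS^a_{u_i}V\Big),$$
and its first coefficient is nonnegative. For every $\alpha\ge0$, the map $\mathcal Q$ is $1$-Lipschitz in sup norm. If $\eta\le\beta/(8pC_p)$, the update therefore has Lipschitz constant at most
$$1-\tau\sum_ic_i+\tau\sum_i|c_i|e^{-\beta u_i}\le1-\tfrac34\beta\tau+2pC_p\eta\tau\le1-\tfrac12\beta\tau.$$

It remains to bound the residual at $V^\star$. Since $s>2p$, the functions $(G^a)^{p+1}V^\star$ are uniformly bounded. For fixed $(x,a)$, the function
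$$t\mapsto\frac{(S^a_tV^\star-V^\star)(x)}t=\int_0^1S^a_{t\theta}G^aV^\star(x)\,d\theta$$
thus has a uniformly bounded $p$-th derivative. The interpolation remainder at zero gives
$$\|H_u(V^\star)\|_\infty\le\|q^u_{V^\star}-q^\star\|_\infty\le C\prod_iu_i\le Cu^{p+1}.$$
Consequently,
$$\|V_{k+1}-V^\star\|_\infty\le(1-\tfrac12\beta\tau)\|V_k-V^\star\|_\infty+C\tau u^{p+1}.$$
Summing this recursion proves the value bound. The $q$-bound follows because $G^a_u$ has norm at most $2\sum_i|c_i|\le Cu^{-2}$ on $L^\infty$. ∎
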